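# Learning Kronecker Determinantal Point Processes in Polylogarithmic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Kronecker determinantal point process describes a random subset of $N$ items through $m$ small matrices, and may have as few as $O(\log N)$ parameters. Its known learning algorithm, the KrK-Picard iteration of Mariet and Sra, nevertheless spends time polynomial in $N$ on each update, and we show that it can need $\Omega(N^{1-1/m})$ updates. We remove both costs. Our iteration updates the factors simultaneously, increases the likelihood, and solves the likelihood equations to relative error $\varepsilon$ in $O(\varepsilon^{-2}\log N)$ rounds. For fixed $\varepsilon$, the whole run costs as much as inverting the observed submatrices and multiplying matrices the size of the factors, up to lower-order factors. When the factors have bounded size, the running time is polylogarithmic in $N$.

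## 1 Introduction

Determinantal point processes (DPPs) are a standard model for subsets whose elements repel one another [3]. A kernel $L\succ0$ on $N$ items gives the subset $Y$ probability $\mathcal P(Y)=\det L_Y/\det(I+L)$. Given $n$ observed subsets of size at most $\kappa$, one fits $L$ by maximizing

$$\phi(L)=\frac1n\sum_{i=1}^n\log\det L_{Y_i}-\log\det(I+L).\tag{1}$$

Global maximization is NP-hard [10], so algorithms aim for ascent to a stationary point.

Methods for unrestricted kernels take cubic time per iteration [2, 4, 5, 6]. Low-rank models [7] and the recent kernel-structured models [8] reduce this to time linear in $N$. Dupuy and Bach [9] reach sublinear time for a multiple of the identity plus a low-rank term built from known features.

Mariet and Sra [1] proposed the full-rank model $L=L_1\otimes\cdots\otimes L_m$. For two factors of size $\sqrt N$, their main theorems show that the alternating KrK-Picard updates never decrease $\phi$, and cost $O(n\kappa^3+N^2)$ in batch form or $O(N\kappa^2+N^{3/2})$ in stochastic form. Their sparse variant, with one subset per cluster, gives $O(n\kappa^3+N^{3/2})$. We know of no better bounds for this model. They do not bound the number of iterations, report no apparent gain from more than two factors, and leave simultaneous updates with guaranteed ascent to future work.

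**Contributions.** Our main result (Theorem 3.5 and Corollary 3.6) bounds the cost of an entire run of a new iteration, KrK-Scaling. The table assumes equal factor sizes and fixed accuracy. Its middle column omits powers of $\log N$.

| Method | Cost per iteration | Iterations |
|---|---|---|
| KrK-Picard [1], $m=2$, sparse variant | $n\kappa^3+N^{3/2}$ | $\Omega(\sqrt N)$ in the worst case (Prop. 4.2) |
| KrK-Scaling, $m=2$ | $n\kappa^3+N^{\omega/2+o(1)}$ | $O(\log N)$ |
| KrK-Scaling, fixed $m$ | $n\kappa^3+N^{\omega/m+o(1)}$ | $O(\log N)$ |
| KrK-Scaling, factors of bounded size | $n\kappa^3$ | $O(\log N)$ |

Here $\omega<2.38$ is the exponent of matrix multiplication. We also give a stochastic version whose cost does not depend on $n$, and a version that reaches approximate second-order stationary points. For KrK-Picard itself, we show that $\omega/2$ is the optimal exponent of an exact two-factor update, and that more factors do make its updates cheaper.

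Several ingredients are borrowed. The tangent bound on the normalizer was used by Kawashima and Hino [5]. The bound on the data term is an instance of geodesic convexity [12], whose use was suggested in [1]. We separate the factors by the device of generalized iterative scaling [13], and count iterations as in matrix and tensor scaling [14, 15]. What makes the rounds cheap is that ascent itself limits the number of large eigenvalues of $L$. These can be listed, and all the others can be summed implicitly.

## 2 Preliminaries

The factor $L_k$ has size $N_k\ge2$. We write $N=\prod_kN_k$ and $D=\sum_kN_k$, so that $m\le\log_2N$. Items are tuples $x=(x_1,\dots,x_m)$. The mean size of the training subsets is $\bar\kappa>0$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$.

We count operations on real numbers, with scalar elementary functions at unit cost. As in [1], diagonalizing a symmetric $d\times d$ matrix is charged $O(d^3)$. Corollary 3.6 dispenses with exact diagonalization.

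Let $H^{[k]}=I\otimes\cdots\otimes H\otimes\cdots\otimes I$, with $H$ in position $k$. The partial trace is defined by $\operatorname{Tr}(\operatorname{Tr}_k(M)H)=\operatorname{Tr}(MH^{[k]})$. It preserves the trace and positive semidefiniteness.

For $d\times d$ matrices $A,B\succeq0$, define

$$\chi(A,B)=\sup_{Z=Z^\top}\big\{2\operatorname{Tr}((A-B)Z)-\operatorname{Tr}((A+B)Z^2)\big\}.$$

This quantity is symmetric in $A$ and $B$. It is a symmetrized form of the Bures $\chi^2$-divergence of quantum statistics (see [16]).

**Proposition 2.1.** *Write $S=A+B$ and $\chi=\chi(A,B)$.*

*(i) The supremum is attained at a solution of $SZ+ZS=2(A-B)$ with $\|Z\|\le1$, and $\chi=\operatorname{Tr}((A-B)Z)=\operatorname{Tr}(SZ^2)$. The solution is unique if $S\succ0$.*

*(ii) If $W$ is symmetric and $\|W\|\le1$, then $|\operatorname{Tr}((A-B)W)|\le\chi+\sqrt{2\chi\operatorname{Tr}(BW^2)}$. In particular, $\|A-B\|_1\le\chi+\sqrt{2\chi\operatorname{Tr}B}$.*

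*(iii) If $\gamma\ge0$ and $B+\gamma I\succ0$, then $\chi\le\|(B+\gamma I)^{-1/2}(A-B)\|_F^2+\gamma d$.*

*Proof.* (i) The objective is concave, with gradient $2(A-B)-SZ-ZS$. Since $A-B$ vanishes on $\ker S$, the gradient has a zero supported on the range of $S$. In an eigenbasis of $S$ on that range it is $Z_{ab}=2(A-B)_{ab}/(s_a+s_b)$. If $Zv=zv$ with $v$ in the range, then $z\,v^\top Sv=v^\top(A-B)v$, so $|z|\le1$. Multiplying the equation by $Z$ and taking traces gives the identities.

(ii) Testing the supremum on multiples of a symmetric $X$ gives $|\operatorname{Tr}((A-B)X)|^2\le\chi\operatorname{Tr}(SX^2)$. Put $s=\operatorname{Tr}(SW^2)$ and $b=\operatorname{Tr}(BW^2)$. The choice $X=W^2$, with $W^4\preceq W^2$, gives $s\le2b+\sqrt{\chi s}$. Hence $\sqrt s\le\sqrt\chi+\sqrt{2b}$. Now choose $X=W$.

(iii) At the maximizer, $\operatorname{Tr}(SZ^2)\ge\|(B+\gamma I)^{1/2}Z\|_F^2-\gamma d$. Substitute this and complete the square. ∎

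## 3 Learning the Kronecker factors

Let $U_Y$ be the indicator matrix of $Y$, so that $L_Y=U_Y^\top LU_Y$. Then $\Pi_Y=L^{1/2}U_YL_Y^{-1}U_Y^\top L^{1/2}$ is an orthogonal projection of rank $|Y|$. Let $K=L(I+L)^{-1}$, and put

$$A_k=\frac1n\sum_i\operatorname{Tr}_k\Pi_{Y_i},\qquad B_k=\operatorname{Tr}_kK,\qquad\mu=\mu(L)=\operatorname{Tr}K.$$

Thus $\operatorname{Tr}A_k=\bar\kappa$ and $\operatorname{Tr}B_k=\mu$. For a tuple $H=(H_1,\dots,H_m)$ of symmetric matrices, set $\mathbf H=\sum_kH_k^{[k]}$ and

$$L[H]=\bigotimes_kL_k^{1/2}e^{H_k}L_k^{1/2}=L^{1/2}e^{\mathbf H}L^{1/2}.$$

The derivative of $\phi(L[tH])$ at $t=0$ is $\sum_k\operatorname{Tr}((A_k-B_k)H_k)$. The likelihood equations are therefore $A_k=B_k$. We call $L$ **$\varepsilon$-stationary** if they hold to relative error $\varepsilon$:

$$\|A_k-B_k\|_1\le\varepsilon\|A_k\|_1=\varepsilon\bar\kappa\qquad\text{for all }k.$$

In this notation the KrK-Picard update is

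$$L_k\leftarrow L_k+\frac{N_k}{N}\,L_k^{1/2}(A_k-B_k)L_k^{1/2}.\tag{2}$$

(The formula printed in [1] for $m>2$ omits the inverses of the other factors. We use the form that agrees with their two-factor update.) There are two sources of dependence on $N$: the step $N_k/N$ is small, and $B_k$ involves all $N$ eigenvalues of $L$. We treat them in that order.

### 3.1 Optimization algorithm

#### 3.1.1 Joint updates and ascent

Fix weights $w_k\ge0$ with $\sum_kw_k\le1$.

**Proposition 3.1 (Separable minorant).** *For symmetric $Z_1,\dots,Z_m$, the kernel $L'=L[(w_kZ_k)_k]$ satisfies*

$$\phi(L')-\phi(L)\ge\sum_kw_k\Big[\operatorname{Tr}(A_kZ_k)-\operatorname{Tr}\big(B_k(e^{Z_k}-I)\big)\Big].\tag{3}$$

*Proof.* Let $\mathbf H=\sum_kw_kZ_k^{[k]}$. The matrix $V=L^{1/2}U_YL_Y^{-1/2}$ satisfies $V^\top V=I$ and $VV^\top=\Pi_Y$. Take an orthonormal eigenbasis $(u_j)$ of $V^\top e^{\mathbf H}V$ and put $v_j=Vu_j$. Jensen's inequality gives

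$$\log\frac{\det L'_Y}{\det L_Y}=\sum_j\log(v_j^\top e^{\mathbf H}v_j)\ge\sum_jv_j^\top\mathbf Hv_j=\operatorname{Tr}(\Pi_Y\mathbf H).$$

Concavity of $\log\det$ gives

$$\log\frac{\det(I+L')}{\det(I+L)}\le\operatorname{Tr}\big((I+L)^{-1}(L'-L)\big)=\operatorname{Tr}\big(K(e^{\mathbf H}-I)\big).$$

The matrices $Z_k^{[k]}$ commute, so convexity of the scalar exponential yields $e^{\mathbf H}-I\preceq\sum_kw_k(e^{Z_k}-I)^{[k]}$. Combining the three inequalities and averaging over the data proves (3). ∎

Given estimates $\hat A_k\succeq0$ and $\hat B_k\succ0$, we define $Z_k$ and the new factors by

$$(\hat A_k+\hat B_k)Z_k+Z_k(\hat A_k+\hat B_k)=2(\hat A_k-\hat B_k),\qquad L_k'=L_k^{1/2}e^{w_kZ_k}L_k^{1/2}.\tag{4}$$

Write $\hat\chi_k=\chi(\hat A_k,\hat B_k)=\operatorname{Tr}((\hat A_k-\hat B_k)Z_k)$.

**Theorem 3.2 (Ascent).** *Suppose that $\chi(A_k,\hat A_k)$ and $\chi(B_k,\hat B_k)$ are at most $10^{-4}\hat\chi_k$ whenever $w_k>0$. Then the simultaneous update (4) has positive definite factors, and*

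$$\phi(L')\ge\phi(L)+\frac15\sum_kw_k\hat\chi_k.$$

The hypothesis holds, in particular, for the exact matrices $A_k$ and $B_k$.

*Proof.* Positive definiteness is immediate from (4). Fix $k$ with $w_k>0$ and drop the index. We have $\|Z\|\le1$, and $e^z-1\le z+\frac34z^2$ on $[-1,1]$. By Proposition 2.1(i),

$$\operatorname{Tr}(\hat AZ)-\operatorname{Tr}(\hat B(e^Z-I))\ge\hat\chi-\tfrac34\operatorname{Tr}(\hat BZ^2)\ge\hat\chi/4.$$

The matrix $W=(e^Z-I)/2$ satisfies $W^2\preceq Z^2\preceq I$. Thus $\operatorname{Tr}(\hat AZ^2)$ and $\operatorname{Tr}(\hat BW^2)$ are both at most $\hat\chi$. By Proposition 2.1(ii),

$$|\operatorname{Tr}((A-\hat A)Z)|+2|\operatorname{Tr}((B-\hat B)W)|\le3\big(10^{-4}+\sqrt2\cdot10^{-2}\big)\hat\chi\le\hat\chi/20.$$

The bracket in (3) is therefore at least $\hat\chi/5$. ∎

#### 3.1.2 Algorithm and complexity analysis

Differentiating the data term of (1) with respect to $L_k$ shows that $A_k=L_k^{1/2}C_kL_k^{1/2}$, where

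$$(C_k)_{ab}=\frac1n\sum_i\ \sum_{\substack{x,y\in Y_i\\x_k=a,\ y_k=b}}(L_{Y_i}^{-1})_{xy}\prod_{j\ne k}(L_j)_{x_jy_j}.\tag{5}$$

For each pair $x,y$, prefix and suffix products give all $m$ products in $O(m)$ operations. One pass through the data thus computes every $C_k$ in time $O(n\kappa^2(\kappa+m)+\sum_kN_k^2)$ and workspace $O(\kappa^2+\sum_kN_k^2)$.

Next write $L_k=P_k\operatorname{diag}(\lambda_{k,a})_aP_k^\top$, with the eigenvalues in decreasing order. The eigenvalues of $L$ are $\lambda_x=\prod_k\lambda_{k,x_k}$, and

$$B_k=P_k\operatorname{diag}(\beta_{k,a})_aP_k^\top,\qquad\beta_{k,a}=\sum_{x:\,x_k=a}\frac{\lambda_x}{1+\lambda_x}.\tag{6}$$

The next two propositions show that these sums are cheap along any ascending sequence of kernels.

**Proposition 3.3 (Expected size).** *Every $L\succ0$ satisfies $\mu(L)\le2(\bar\kappa-\phi(L))$.*

*Proof.* For each subset $Y$,

$$\mathcal P(Y)e^{-|Y|}\le\sum_X\mathcal P(X)e^{-|X|}=\frac{\det(I+L/e)}{\det(I+L)}=\det\big(I-(1-e^{-1})K\big)\le e^{-\mu/2}.$$

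Take logarithms and average over the data. ∎

**Proposition 3.4 (Normalizer).** *Given the sorted eigenvalues of the factors and $\delta\in(0,\frac12]$, one can compute all $\beta_{k,a}$ to relative error $\delta$, and $\log\det(I+L)$ to additive error $\delta\mu$, in time $O((D+m\mu)\log(1/\delta))$ and space $O(D+m\mu)$.*

The proof is in Appendix A. The bound involves neither the norm nor the condition number of $L$.

> **Algorithm 1: KrK-Scaling**
>
> **Input:** the factors of $L^{(0)}$, the training set, $\varepsilon\in(0,1]$, and a number $\Lambda\ge1-\phi(L^{(0)})/\bar\kappa$.
>
> Set $\tau=\varepsilon^2\bar\kappa/4$ and $\delta=\varepsilon/(400\sqrt\Lambda)$. Repeat:
>
> 1. Diagonalize the factors. Compute $\hat A_k=A_k$ from (5). Compute $\hat B_k$ from (6) and Proposition 3.4.
> 2. Compute every $Z_k$ and $\hat\chi_k$.
> 3. Let $J=\{k:\hat\chi_k>\tau\}$. If $J$ is empty, return the factors.
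> 4. Apply (4), with $w_k=1/|J|$ for $k\in J$ and $w_k=0$ otherwise.

**Theorem 3.5 (Complexity).** *For any number of factors and any positive definite initial factors, Algorithm 1 increases $\phi$ at every update and returns an $\varepsilon$-stationary kernel within $20\Lambda/\varepsilon^2$ rounds. Each round takes time*

$$O\Big(n\kappa^2(\kappa+m)+\sum_kN_k^3+(D+m\Lambda\bar\kappa)\log\frac{2\Lambda}{\varepsilon}\Big)$$

*and workspace $O(\kappa^2+\sum_kN_k^2+m\Lambda\bar\kappa)$.*

*Proof.* Put $\rho=10^{-4}\tau$. Assume inductively that $\phi(L)\ge\phi(L^{(0)})$. Proposition 3.3 gives $\mu\le2\Lambda\bar\kappa$. The cost of the round then follows from (5), Proposition 3.4 and the formula for $Z$ in the proof of Proposition 2.1.

Proposition 2.1(iii) with $\gamma=0$ gives $\chi(B_k,\hat B_k)\le\delta^2\mu\le\rho/2$. The rest of the proof uses only

$$\chi(A_k,\hat A_k)\le\rho,\qquad\chi(B_k,\hat B_k)\le\rho\qquad\text{for all }k.\tag{7}$$

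If $J\ne\emptyset$, Theorem 3.2 applies and $\phi$ increases by at least $\tau/5=\varepsilon^2\bar\kappa/20$. This continues the induction. Since $\phi\le0$, there are at most $20(\Lambda-1)/\varepsilon^2$ updates, followed by one final round.

In that round $\hat\chi_k\le\tau$ for every $k$. Apply Proposition 2.1(ii) three times, using the earlier lines to bound $\operatorname{Tr}\hat A_k$ and $\operatorname{Tr}\hat B_k$:

$$\begin{aligned}
\|A_k-\hat A_k\|_1&\le\rho+\sqrt{2\rho\bar\kappa}\le0.01\,\varepsilon\bar\kappa,\\
\|\hat A_k-\hat B_k\|_1&\le\tau+\sqrt{2\tau\cdot1.01\bar\kappa}\le0.97\,\varepsilon\bar\kappa,\\
\|\hat B_k-B_k\|_1&\le\rho+\sqrt{2\rho\cdot2\bar\kappa}\le0.02\,\varepsilon\bar\kappa.
\end{aligned}$$

The triangle inequality shows that $L$ is $\varepsilon$-stationary. ∎

**Initialization.** Suppose $\bar\kappa\ge1$. Choose any factors with $\operatorname{cond}(L_k^{(0)})\le N_k^c$ for a constant $c$, and rescale one of them so that $\operatorname{Tr}L^{(0)}=\prod_k\operatorname{Tr}L_k^{(0)}=\bar\kappa$. We call this a *standard start*. It satisfies $L^{(0)}\succeq N^{-c-1}I$ and $\log\det(I+L^{(0)})\le\bar\kappa$. Whatever the training subsets are, we may therefore take

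$$\Lambda=2+(c+1)\log N.$$

The algorithm then stops after $O(\varepsilon^{-2}\log N)$ rounds. For factors of bounded size, its total time is

$$O\Big(\varepsilon^{-2}\Big[n\kappa^3\log N+n\kappa^2\log^2N+\kappa\log^3N\cdot\log\frac{4\log N}{\varepsilon}\Big]\Big).$$

For large factors, the slack in Theorem 3.2 lets us use fast approximate diagonalization (Appendix B).

**Corollary 3.6.** *Let $N_k\le d$ for all $k$. From a standard start, an $\varepsilon$-stationary kernel can be computed deterministically, without exact diagonalization, in*

$$\big(n\kappa^3+d^{\,\omega+o(1)}\big)\operatorname{poly}(\log N,1/\varepsilon)$$

*operations. An initial rounding lowers $\phi$ by at most $\varepsilon^2\bar\kappa/40$, and every subsequent update increases it.*

### 3.2 Stochastic updates

We may instead let $\hat A_k$ be the average of $\operatorname{Tr}_k\Pi_Y$ over a fresh minibatch of $b$ independent uniform draws from the training set. We take $\kappa$ and $\bar\kappa$ as known.

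**Theorem 3.7 (Stochastic complexity).** *For $p\in(0,1)$, there is a batch size*

$$b=O\Big(\frac{\kappa\max_kN_k}{\bar\kappa\,\varepsilon^2}\log^2\frac{2m\Lambda}{\varepsilon p}\Big)$$

*such that, with probability at least $1-p$, all conclusions of Theorem 3.5 hold with $b$ replacing $n$ in the running time. Ascent and stationarity still refer to the full training set.*

The proof is in Appendix C.

### 3.3 Saddle points

DPP likelihoods can have many saddle points [11], and both (2) and Algorithm 1 keep a diagonal kernel diagonal. A second-order guarantee is therefore useful. It too is available in time polylogarithmic in $N$ for small factors (Appendix D).

**Theorem 3.8 (Second-order stationarity).** *In deterministic time $\operatorname{poly}(n,\kappa,D,\Lambda,1/\varepsilon)$, one can find an $\varepsilon$-stationary Kronecker kernel $L$ with $\phi(L)\ge\phi(L^{(0)})$ and*

$$\frac{d^2}{dt^2}\phi(L[tH])\Big|_{t=0}\le\varepsilon\bar\kappa\sum_k\|H_k\|_F^2\qquad\text{for all }H.$$

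## 4 The cost of KrK-Picard

We now sharpen the complexity theorem of [1] for the original update. Stochastic updates are the case $n=1$.

**Theorem 4.1 (Cost of one update).**

*(i) For $m=2$ and $N_1=N_2=\sqrt N$, update (2) can be computed exactly in $O(n\kappa^3)+N^{\omega/2+o(1)}$ field operations. Conversely, three updates with $n=\kappa=1$ and $O(N)$ further operations multiply two matrices of order $\lfloor\sqrt N/3\rfloor$. The exponent $\omega/2$ is thus optimal for algebraic algorithms.*

*(ii) Let $m$ and the positive definite factors be arbitrary, and let $\delta\in(0,\frac12]$. Put $q=\lceil\log(2+\|L\|)\rceil$ and $R=q(q+\log(1/\delta))$. If $L_k'$ is the result of (2), a matrix between $(1-\delta)L_k'$ and $(1+\delta)L_k'$ in the semidefinite order can be computed in time*

$$O\Big(n\kappa^2(\kappa+m)+\sum_jN_j^3+DR+R^2\Big).$$

The proof is in Appendix E. Cheap updates alone do not make KrK-Picard fast, because of its small step. The next statement concerns (2) as written, whose step size is the one covered by the ascent theorem of [1].

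**Proposition 4.2 (Number of updates).** *Let all $N_k=d\ge2$. There are a training set and a standard start for which no kernel reached by at most $0.4\,N^{1-1/m}$ updates (2), in any order, is $\frac14$-stationary.*

*Proof.* Take the single observation $\{(1,\dots,1)\}$ and $L_k^{(0)}=I/d$. The iterates are diagonal, and $A_k=e_1e_1^\top$ throughout. An update multiplies each entry of $L$ by at most $1+d/N$. After at most $0.4N/d$ updates, $L\preceq e^{0.4}I/N$. Hence $(B_k)_{11}\le e^{0.4}/d<3/4$, and $\|A_k-B_k\|_1>1/4$. ∎

On the same input, Algorithm 1 needs at most $320(2+\log N)$ rounds.

## 5 Conclusion and future work

A Kronecker DPP can be fitted to approximate first- or second-order stationarity in time polynomial in the size of its factors and data, even when the ground set is exponentially larger. For two factors, we reduced the exponent of an iteration from $3/2$ to $\omega/2$, and the worst-case number of iterations from $\Omega(\sqrt N)$ to $O(\log N)$ at fixed accuracy.

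As in [1], the guarantees are local and are stated in real arithmetic. We have not optimized constants or run experiments. A floating-point analysis and a better dependence on $\varepsilon$ remain open.

## Appendix A: Proof of Proposition 3.4

Call $x$ *heavy* if $\lambda_x>1/2$, and *light* otherwise. A heavy index contributes more than $1/3$ to $\mu$, so there are at most $3\mu$ of them.

**Listing the heavy indices.** Let $\mathcal T$ be the tree consisting of the empty prefix and all prefixes of heavy indices. It has at most $1+3m\mu$ nodes. For $u=(x_1,\dots,x_k)$ write $\lambda_u=\prod_{j\le k}\lambda_{j,x_j}$. A nonempty prefix $u$ lies in $\mathcal T$ exactly when

$$\lambda_u\prod_{j>k}\lambda_{j,1}>1/2.$$

With suffix products precomputed, this test takes constant time. Because the eigenvalues are sorted, the children of $u$ are $(u,1),\dots,(u,c_u)$ for some $c_u\ge0$. Depth-first search makes at most one failed test per node, so it builds $\mathcal T$ in time $O(m+m\mu)$. We add the heavy terms to (6) and to $\sum_x\log(1+\lambda_x)$ directly, within the same bound.

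**Power sums of the light indices.** The longest prefix of a light index that lies in $\mathcal T$ has length less than $m$. Grouping by that prefix gives the polynomial identity

$$F(y):=\sum_{x\text{ light}}\prod_jy_{j,x_j}=\sum_{k=1}^m\ \sum_{\substack{u\in\mathcal T\\|u|=k-1}}\Big(\prod_{j<k}y_{j,u_j}\Big)\Big(\sum_{a>c_u}y_{k,a}\Big)\prod_{j>k}\sum_ay_{j,a}.$$

All tail sums and suffix products cost $O(D)$ together. Each prefix product is obtained from its parent's by one multiplication. So $F$ has an arithmetic circuit of size $O(D+m\mu)$.

By the Baur–Strassen theorem [17] (reverse-mode differentiation), all first partial derivatives of a circuit can be evaluated at a constant multiple of its cost. At $y_{k,a}=\lambda_{k,a}^r$ we obtain

$$F=\sum_{x\text{ light}}\lambda_x^r,\qquad y_{k,a}\frac{\partial F}{\partial y_{k,a}}=\sum_{x\text{ light},\ x_k=a}\lambda_x^r.$$

We do this for $r=1,\dots,R$ with $R=\lceil\log_2(1/\delta)\rceil$, reusing the workspace.

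**Truncation.** For $0<t\le1/2$,

$$\Big|\frac t{1+t}-\sum_{r=1}^R(-1)^{r-1}t^r\Big|=\frac{t^{R+1}}{1+t}\le\frac{\delta t}{1+t},\qquad\Big|\log(1+t)-\sum_{r=1}^R\frac{(-1)^{r-1}t^r}r\Big|\le\frac{t^{R+1}}2\le\frac{\delta t}{1+t}.$$

The truncated series are linear combinations of the power sums just computed. Summing the errors over the relevant light indices gives at most $\delta\beta_{k,a}$ and $\delta\mu$, respectively. ∎

## Appendix B: Proof of Corollary 3.6

We use the following result of Sobczyk [18]. Given a symmetric $d\times d$ matrix $M$ and $\eta\in(0,\frac12)$, one can deterministically compute $P$ and a diagonal $\Sigma$ with $\|M-P\Sigma P^\top\|\le\eta\|M\|$ and $\|P^\top P-I\|\le\eta$, in $d^{\omega+o(1)}\operatorname{polylog}(1/\eta)$ operations.

We may assume that $P$ is exactly orthogonal. Compute the Cholesky factorization $P^\top P=G^\top G$ in $d^{\omega+o(1)}$ operations, and replace $P$ by $PG^{-1}$. Since $\|G^\top-G^{-1}\|=O(\eta)$ and $G$ is triangular with positive diagonal, $\|G-I\|=O(d\eta)$. Dividing $\eta$ by $O(d)$ absorbs this error. We call the replacement of $M$ by $P\Sigma P^\top$ *rounding*.

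Increase $\Lambda$ by $1$ and put $\gamma=\varepsilon^2/(1000\Lambda)$. Store the factors in diagonalized form, and make three changes to each round.

1. Round $\hat A_k+\hat B_k$ and add a multiple of $I$, so that the total change $E$ satisfies $E\succeq0$ and $\operatorname{Tr}E\le\rho/4$. Replace $\hat B_k$ by $\hat B_k+E$. Since maximizers in the definition of $\chi$ have norm at most $1$, this raises $\chi(B_k,\hat B_k)$ by at most $2\operatorname{Tr}E$. So (7) still holds, and $Z_k$ can be computed exactly in the known eigenbasis.

2. Before exponentiating, round $Z_k$ to within $\gamma$ in operator norm. Its exponential changes by at most $e^2\gamma$. The bracket in (3) therefore falls by at most $\gamma(\bar\kappa+e^2\mu)\le16\gamma\Lambda\bar\kappa$. The update still ascends, so $\mu(L')\le2\Lambda\bar\kappa$.

3. Round the new factors with $\eta\le\gamma/(2m\operatorname{cond}L')$. The resulting kernel lies between $e^{-\gamma}L'$ and $e^\gamma L'$. By monotonicity and concavity of $\log\det$, this lowers $\phi$ by at most $\gamma\bar\kappa+(e^\gamma-1)\mu(L')\le5\gamma\Lambda\bar\kappa$.

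The initial kernel is rounded as in step 3, which the increase in $\Lambda$ covers. The loss per update is at most $21\gamma\Lambda\bar\kappa<\tau/10$, so each update still gains $\tau/10$. The stopping argument is unchanged, and there are $O(\varepsilon^{-2}\log N)$ rounds.

Each round raises $\log\operatorname{cond}L$ by at most $3$. All required values of $\log(1/\eta)$ are thus bounded in advance by $O(\varepsilon^{-2}\log N)$. Apart from (5) and Proposition 3.4, a round consists of $O(m)$ roundings and matrix products of order at most $d$, and $O(md^2)$ scalar operations. ∎

## Appendix C: Proof of Theorem 3.7

We use the Hilbert space Bennett inequality [19, Lemma 2]. If $\|\xi\|\le M$ and $\mathbb E\|\xi\|^2\le\sigma^2$, then with probability at least $1-p'$ the mean of $b$ independent copies of $\xi$ is within $2M\ell/b+\sqrt{2\sigma^2\ell/b}$ of $\mathbb E\xi$, where $\ell=\log(2/p')$.

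Condition on the current iterate and fix $k$. Put $\gamma=\kappa/b$, $X=\operatorname{Tr}_k\Pi_Y$ and $\xi=(A_k+\gamma I)^{-1/2}X$. Since $X\succeq0$ and $\operatorname{Tr}X\le\kappa$, we have $\|\xi\|_F\le\sqrt{\kappa b}$ and $X^2\preceq\kappa X$. Hence

$$\mathbb E\|\xi\|_F^2\le\kappa\operatorname{Tr}\big((A_k+\gamma I)^{-1}A_k\big)\le\kappa N_k.$$

Let $T=20\Lambda/\varepsilon^2$ and $p'=p/(mT)$, so that $\ell\ge1$. By Proposition 2.1(iii), with probability at least $1-p'$,

$$\chi(A_k,\hat A_k)\le\Big(2\ell\sqrt{\kappa/b}+\sqrt{2\ell\kappa N_k/b}\Big)^2+\kappa N_k/b\le13\,\ell^2\kappa N_k/b.$$

Choose $b=\lceil13\,\ell^2\kappa\max_kN_k/\rho\rceil$. A union bound shows that, with probability at least $1-p$, condition (7) holds throughout the first $\lfloor T\rfloor$ rounds. On this event the proof of Theorem 3.5 applies. ∎

## Appendix D: Proof of Theorem 3.8

We alternate Algorithm 1 with the usual curvature steps (see, e.g., [20]). This requires a third-derivative bound with no factor of $N$.

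**Smoothness.** Suppose $\phi(L)\ge\phi(L^{(0)})$, $\sum_k\|H_k\|_F^2=1$ and $|t|\le m^{-1/2}$. Then $\|\mathbf H\|\le\sqrt m$ and $L[tH]\preceq eL$, so $\mu(L[tH])\le2e\Lambda\bar\kappa$.

Each log-determinant in $\psi(t)=\phi(L[tH])$ is that of a matrix $M=C+W^\top e^{t\mathbf H}W$, where $(C,W)$ is $(0,L^{1/2}U_Y)$ or $(I,L^{1/2})$. With $G=e^{t\mathbf H/2}WM^{-1}W^\top e^{t\mathbf H/2}$,

$$(\log\det M)'''=\operatorname{Tr}(G\mathbf H^3)-3\operatorname{Tr}(G\mathbf HG\mathbf H^2)+2\operatorname{Tr}((G\mathbf H)^3).$$

Since $0\preceq G\preceq I$, this is at most $6\|\mathbf H\|^3\operatorname{Tr}G$ in absolute value. In the two cases $\operatorname{Tr}G$ equals $|Y|$ and $\mu(L[tH])$. Therefore $|\psi'''(t)|\le\Gamma:=40m^{3/2}\Lambda\bar\kappa$, and

$$|\psi(t)+\psi(-t)-2\psi(0)-t^2\psi''(0)|\le\Gamma|t|^3/3.\tag{8}$$

**Estimating the Hessian.** For $0<\eta\le\bar\kappa$, take $t=\eta/\Gamma$ and evaluate $\psi$ to accuracy $\eta t^2/8$ by Proposition 3.4. By (8), this determines $\psi''(0)$ to within $\eta$. The space of tuples $H$ has dimension at most $D^2$. Polarization on an orthonormal basis thus gives the Hessian to operator-norm error $\varepsilon\bar\kappa/4$ in polynomial time.

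**The iteration.** Run Algorithm 1 and estimate the Hessian at its output. If the largest eigenvalue of the estimate is at most $3\varepsilon\bar\kappa/4$, stop; the conclusion then holds.

Otherwise a corresponding unit eigenvector $H$ has $\psi''(0)\ge\varepsilon\bar\kappa/2$. Take $t=\varepsilon\bar\kappa/\Gamma$. By (8), one of $L[\pm tH]$ gains at least $t^2\varepsilon\bar\kappa/12$. Evaluate both to accuracy $t^2\varepsilon\bar\kappa/48$ and move to the one with the larger estimate. The true gain is at least

$$t^2\varepsilon\bar\kappa/24=\Omega\big(\varepsilon^3\bar\kappa/(m^3\Lambda^2)\big).$$

Repeat from that point with the same $\Lambda$. Since $-\Lambda\bar\kappa\le\phi\le0$ throughout, there are $O(m^3\Lambda^3/\varepsilon^3)$ repetitions. ∎

## Appendix E: Proof of Theorem 4.1

**(i), upper bound.** Let $d=\sqrt N$ and $g(t)=\det(I+tL_2)$. By (6), $B_1=L_1g'(L_1)g(L_1)^{-1}$. The update is therefore

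$$L_1'=L_1+\tfrac1d\big(L_1C_1L_1-L_1^2g'(L_1)g(L_1)^{-1}\big).$$

The matrix $C_1$ costs $O(n\kappa^3+d^2)$ by (5). The Frobenius form of a $d\times d$ matrix, together with a similarity transformation, can be computed deterministically in $d^{\omega+o(1)}$ field operations [21]. The form of $L_2$ gives its characteristic polynomial, and hence $g$.

Following [22], we evaluate $g$ and $g'$ on the companion blocks of $L_1$. On a block of order $s$ with polynomial $f$, the result is the matrix of multiplication by $g$, or $g'$, modulo $f$. Its first column costs $O(ds)$ by long division, and each further column costs $O(s)$. All blocks together cost $O(d^2)$. A constant number of products and inversions completes the update. The case of $L_2$ is symmetric.

**(i), lower bound.** With $L_2=I$ and the single observation $\{(1,1)\}$,

$$L_1'=I-(I+L_1)^{-1}+\frac{L_1e_1e_1^\top L_1}{d\,(L_1)_{11}}.$$

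One update and $O(d^2)$ further operations thus invert any symmetric $M\succ I$. Given $X_1,X_2$ of order $\lfloor d/3\rfloor$, form

$$S=\begin{pmatrix}0&X_1&0\\X_1^\top&0&X_2\\0&X_2^\top&0\end{pmatrix},$$

padded with zeros to order $d$. Let $M=S+(2+\|S\|_F^2)I\succ I$. Two inversions give

$$G=M^{-1}-(M+I)^{-1}=(M^2+M)^{-1},$$

a case of Hua's identity. Since $(1+\operatorname{Tr}M)^2G\succ I$, a third inversion gives $M^2+M$. From it we recover $S^2$, whose $(1,3)$ block is $X_1X_2$.

**(ii).** All the numbers $\lambda_x^{1/q}$ lie in $[0,e]$. We approximate $f(y)=1/(1+y^q)$ on this interval.

Let $y\in\mathbb C$ be within distance $1/(4q)$ of $[0,e]$. If $|y|\le1/2$, then $|1+y^q|\ge1/2$. Otherwise $\operatorname{Re}y>0$ and $|\sin\arg y|\le1/(2q)$. Then $|\arg y|\le\pi/(4q)$, and so $\operatorname{Re}y^q>0$. Hence $f$ is analytic and bounded by $2$ on this neighbourhood, which contains the Bernstein ellipse of $[0,e]$ with parameter $\sigma=1+1/(6q)$.

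For a function analytic and bounded by $2$ in that ellipse, the Chebyshev interpolant of degree $s$ has uniform error at most $8\sigma^{-s}/(\sigma-1)$ [23, Theorem 8.2]. Since $f\ge1/(1+e^q)$ on $[0,e]$, some degree $s=O(R)$ gives relative error at most $\delta e^{-q}$. The monomial coefficients $c_0,\dots,c_s$ of the interpolant cost $O(R^2)$.

We have $\lambda/(1+\lambda)=\lambda f(\lambda^{1/q})$, and all terms of (6) are positive. Therefore

$$\hat\beta_{k,a}=\sum_{r=0}^sc_r\,\lambda_{k,a}^{1+r/q}\prod_{j\ne k}\operatorname{Tr}L_j^{1+r/q}$$

has relative error at most $\delta e^{-q}$. These numbers cost $O(DR)$ in total.

Finally, $L_k'=L_k^{1/2}ML_k^{1/2}$ with $M=I+\frac{N_k}N(A_k-B_k)$. From $\frac{N_k}NB_k\preceq\frac{\|L\|}{1+\|L\|}I$ we get $M\succeq e^{-q}I$. Replacing $\beta_{k,a}$ by $\hat\beta_{k,a}$ changes $M$ by at most $\delta e^{-q}$ in norm. The perturbed matrix thus lies between $(1-\delta)M$ and $(1+\delta)M$, and conjugating by $L_k^{1/2}$ proves the claim. ∎
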